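# Spectral Convergence and Spectral Pollution of Local Mesh Methods on Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a local mesh method, each point of a point cloud triangulates its neighbors in its own tangent space and computes its own row of a stiffness matrix, which is then symmetrized. The local meshes need not agree. We determine the effect of this disagreement for $N$ random points on a closed $d$-dimensional submanifold of $\mathbb R^n$. On surfaces, the method converges. On every such manifold with $d\ge3$, it fails: at least $cN^{1-2/d}$ eigenvalues tend to $-\infty$. For $d\ge5$, every interval of the real line contains at least $N^{1-4/d}$ eigenvalues of the discrete Laplace–Beltrami operator, up to logarithmic factors. We also prove that a different assembly of the same element matrices, on the same meshes, converges in every dimension. Its eigenvalue error is $N^{-2/d}$, up to logarithmic factors, for the Laplace–Beltrami, Bochner and Hodge Laplacians. It requires no global mesh, sliver removal or stabilization.

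## 1 Introduction

Eigenvalues and eigenvectors of Laplacians are basic tools for representing functions and tensor fields on a manifold that is known only through samples. Most estimators with convergence guarantees are built from a kernel or a proximity graph. Examples include graph Laplacians [5], connection Laplacians [19], radial basis function discretizations [9], and recent constructions for differential forms [12, 13].

Finite elements give sparse symmetric matrices and second-order accuracy without a bandwidth parameter, but their theory requires a global mesh [8, 20]. Such a mesh is hard to obtain from a point cloud. In dimension three and higher, even the Delaunay complex of a dense sample may fail to triangulate the manifold [3, 15]. Reconstruction algorithms modify the Delaunay construction until its local pieces agree [4].

Local mesh methods omit this step. Clarenz, Rumpf and Telea [7] and Lai, Liang and Zhao [10] let each point compute its row of the stiffness matrix from a triangulation in its own tangent plane; see [2] for a related construction. Peoples and Harlim [16] extended the approach to Bochner and Hodge Laplacians by curving the local meshes. They give an eigenvalue bound of order $N^{-1/2}$ on surfaces, conjecture the same order for eigenvector fields, and describe the extension to higher dimensions as straightforward. Their analysis assumes quasi-uniform data and a lower bound on a Crawford number. It also treats the local hat functions as a conforming finite element basis. Random samples are not quasi-uniform, and their local meshes need not fit together. To our knowledge, no spectral convergence theorem for these methods allows the meshes to disagree.

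In this paper, we settle whether these methods converge on random data. We prove three results.

1. On surfaces, the symmetrized method converges. The eigenvalue rate is $N^{-1}$ with flat elements. For the curved scheme of [16], we obtain the rate $N^{-1/2}$ for both eigenvalues and eigenvector fields, without the assumptions above.
2. On every closed submanifold of dimension $d\ge3$, the symmetrized method diverges, with flat or curved elements. For $d\ge5$, discarding negative eigenvalues does not rescue the Laplace–Beltrami scheme, because its spectrum becomes dense in $\mathbb R$.
3. If each point contributes the whole element matrix of each of its simplices, with weight $1/(d+1)$, the eigenvalues converge at rate $N^{-2/d}$ in every dimension.

All rates hold up to logarithmic factors. Collecting the triangles of all local meshes was proposed for surfaces by Sharp and Crane [18], as one step of their point cloud Laplacian. Our contribution in the third result is the convergence theorem.

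The proofs use three earlier ideas. A flip changes the Dirichlet energy by a form of rank one, as found by Rippa [17] in the plane and Alexa [1] in general. Extension of functions across small holes is standard in homogenization [6]. Bounding a density of states from below by following eigenvalues along a parameter goes back to Wegner [21].

Section 2 describes local meshes on random samples, and Section 3 defines the schemes. The convergence results are proved in Section 4 (Theorem 4.1) and the divergence results in Section 5 (Theorem 5.1). Section 6 lists what remains open. Appendix A contains the probability estimates.

## 2 Local Meshes on Random Point Clouds

In this section, we show that the local meshes agree outside a sparse family of small balls. We then show that points inside these balls remain connected to the outside by simplices that are not too small.

### 2.1 Sampling model and first rings

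Let $M\subset\mathbb R^n$ be a smooth, closed, connected submanifold of dimension $d\ge2$. Let $X$ consist of a Poisson$(N)$ number of independent points with a continuous positive density $p$. Put
$$\varepsilon=N^{-1/d},\qquad h=\varepsilon\log N .$$
Constants $c,C>0$ do not depend on $N$. We write $a\preceq b$, or $a=\tilde O(b)$, if $|a|\le(\log N)^Cb$ for large $N$. "With high probability" means with probability tending to one. We use the Mecke formula [11, Theorem 4.4]:
$$\mathbb E\sum_{y\in X^k\text{ distinct}}F(y,X\setminus y)=N^k\int_{M^k}\mathbb E\,F(y,X)\prod_ip(y_i)\,dy .$$

Let $B(o,\rho)$ be the intersection of $M$ with a Euclidean ball, and let $\pi_o$ be the orthogonal projection onto $T_oM$. As in the analysis of [16], we take the tangent spaces as known; see Remark 1. The *chart at $o$ at scale $\ell$* is $x\mapsto\pi_o(x-o)/\ell$. At scale one, its inverse is
$$\gamma_o(v)=o+v+z_o(v),\qquad z_o(v)=\tfrac12\mathrm{II}(v,v)+O(|v|^3),$$
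where $\mathrm{II}$ is the second fundamental form. If $|o-o'|=O(\ell)$, then $\pi_{o'}$ is an isometry on $T_oM$ up to $O(\ell^2)$ and has norm $O(\ell)$ on the normal space at $o$. Hence, within distance $O(\ell)$ of $o$,
$$\text{the charts at }o,o'\text{ at scale }\ell\text{ differ by a rigid motion and an error }O(\ell^2).\tag{2.1}$$

Let $\mathrm{Del}_o$ be the Delaunay triangulation of $X\cap B(o,h)$ in the chart at $o$. The *first ring* $R(x)$ of $x\in X$ is the set of $d$-simplices of $\mathrm{Del}_x$ that contain $x$. We identify each with the flat simplex $\sigma\subset\mathbb R^n$ spanned by the corresponding sample points. Its volume is $|\sigma|$, and we put
$$\tau_\sigma=h^2/(\text{smallest altitude of }\sigma).$$
The radius $h$ is not a tuning parameter. With high probability, the $k$ nearest neighbors give the same rings whenever $(\log N)^{d+1}\le k=o(N)$.

### 2.2 Degenerate configurations

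For $v\in\mathbb R^d$, write $\hat v=(1,v,|v|^2)$. Whether a point lies in the circumball of a simplex is decided by the signs of two determinants: the *affine determinant* $\det(1,v_i)$ of the simplex and the *lifted determinant* $\det(\hat v_i)$ of all $d+2$ points.

Fix a large constant $A$. A set $T\subset X$ of diameter at most $4h$ is *degenerate* if one of the following holds in the chart at scale $h$ at one of its points:

- $|T|=d+2$ and $|\det(\hat v_i)|\le Ah^2$;
- $|T|=d+1$ and the smallest singular value of $(\hat v_i)$ is at most $Ah$.

A point $o\in M$ is *regular* if $B(o,2h)$ contains no degenerate set. The next lemma is proved in Appendix A.

**Lemma 2.1.** *With high probability, the following hold.*

*(a) We have $|X|\le2N$. Every ball of radius $h/100$ meets $X$, and every ball of radius $h\log N$ contains $\tilde O(1)$ sample points.*

*(b) We have $\sum_\sigma|\sigma|\tau_\sigma^2\preceq h^2$, summed over all $(d+1)$-subsets of $X$ of diameter at most $h$.*

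*(c) For each such subset $\sigma=\{x,y_1,\dots,y_d\}$, we have $h^{-d}|\sigma|\prod_i(|y_i-x|/h)^{d-1}\succeq h^d$.*

*(d) The points that are not regular are covered by $\tilde O(Nh^2)$ balls $B_i$, with radii in $[10h,Ch]$, whose dilates $10B_i$ are disjoint.*

*(e) Suppose $d=2$. Every triple of diameter at most $4h$ has smallest lifted singular value $\succeq h$. Every degenerate quadruple has mutual distances $\succeq h$ in $\mathbb R^n$. Any three of its points, together with any other sample point within distance $4h$, have lifted determinant at least $h^{3/2}$ in modulus.*

From now on, we work on this event. Write $\Omega_k=\bigcup_ikB_i$. By (d), $\mathrm{Vol}(\Omega_{10})\preceq h^2$. By (a), the ring $R(x)$ surrounds $x$ in its chart, and its simplices have circumradius at most $h/50$ there.

### 2.3 Geometry of the first rings

Let $\Psi$ denote the nearest point projection onto $M$.

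**Lemma 2.2.** *Suppose $\sigma\in R(x)$ has a vertex outside $\Omega_1$. Then $\sigma$ belongs to the ring of each of its vertices, $\tau_\sigma\le C/A$, and the differential of $\Psi|_\sigma$ has singular values $1+O(\tau_\sigma^2)$. The sets $\Psi(\sigma)$ obtained in this way triangulate a neighborhood of $M\setminus\Omega_2$.*

*Proof.* Let $o$ be regular and $x\in X\cap B(o,h/4)$. Work at scale $h$, and take a simplex at $x$ that is Delaunay in the chart at $x$ or at $o$. On its vertices, $|v|^2$ equals an affine function with bounded coefficients. The simplex is not degenerate, so its altitudes are at least $cAh$.

By (2.1), its circumball contains the same points of $X\cap B(x,h/2)$ in both charts, namely none. By Lemma 2.1(a), the ball is then small and empty in both charts. Thus $R(x)$ is the star of $x$ in $\mathrm{Del}_o$. Taking $o$ to be a vertex of $\sigma$ gives the first two claims.

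The vertices of $\sigma$ lie within $O(h^2)$ of every nearby tangent plane. A unit vector parallel to $\sigma$ therefore has normal component $O(\tau_\sigma)$. Since $D\Psi(y)=\pi_{\Psi(y)}+O(h^2)$ and $\tau_\sigma\ge h$, the singular values are as stated.

Finally, the map that sends $\pi_o(y-o)$ to $\pi_o(\Psi(y)-o)$ on each simplex is continuous. It differs from the identity by a map with Lipschitz constant $O(h)$, so it is a homeomorphism near $o$. $\square$

Inside the balls $B_i$, the rings may disagree in complicated ways. The following lemma uses only one ring at a time.

**Lemma 2.3.** *Let $\beta=2/(d+1)$. Every $x\in X\cap4B_i$ is joined to a point outside $5B_i$ by a path of $\tilde O(1)$ sample points, all but the last in $5B_i$. Each step $y\to y'$ is an edge of some $\sigma\in R(y)$ with $|\sigma|\succeq h^{d+2-\beta}$.*

*Proof.* Fix a unit tangent vector $e$ at the center of $B_i$, and use the chart at $y$ at scale $h$. The cap of unit vectors $\omega$ with $\omega\cdot e\ge1/2$ is covered by the cones of the $\tilde O(1)$ simplices in $R(y)$. Choose a simplex $\sigma$ whose cone meets the cap and has solid angle $\succeq1$.

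Let $0,v_1,\dots,v_d$ be its vertices in the chart and $q$ its circumcenter, so that $|q|\le1$. For a unit vector $\omega=\sum a_jv_j$ in the cone,
$$\sum_ja_j|v_j|^2=2q\cdot\omega\le2.\tag{2.2}$$
The part of the cone in the unit ball thus lies in the simplex with vertices $0$ and $2v_j/|v_j|^2$. Comparing volumes gives $h^{-d}|\sigma|\succeq\prod|v_j|^2$. With Lemma 2.1(c), we obtain $(h^{-d}|\sigma|)^{(d+1)/2}\succeq h^d$, which is the required volume bound.

Taking $\omega$ in the cap in (2.2) shows that $v_j\cdot e\ge|v_j|^2/4$ for some $j$. Let $y'$ be this vertex. The normal part of $(y'-y)/h$ is $O(h|v_j|^2)$, so $y'\cdot e>y\cdot e$. The path never repeats a point, and therefore leaves $5B_i$ after $\tilde O(1)$ steps. $\square$

## 3 Operator Approximation from Local Meshes

We first define the two assembly rules for functions and then extend them to tensor fields. We also relate the curved scheme of [16] to its flat counterpart.

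### 3.1 Row assembly and element assembly

Extend $u\in\mathbb R^X$ affinely to each simplex, and let $e_x$ be the nodal basis function of $x$. Define
$$K_\sigma(u,v)=\int_\sigma\nabla u\cdot\nabla v,\qquad m_x=\frac1{d+1}\sum_{\sigma\in R(x)}|\sigma|,\qquad b(u,v)=\sum_xm_xu_xv_x .$$
This mass form results from the vertex quadrature used in [16]. The two stiffness forms are
$$a_{\rm row}(u,v)=\sum_x\sum_{\sigma\in R(x)}K_\sigma(u,v_xe_x),\qquad a_{\rm el}(u,v)=\frac1{d+1}\sum_x\sum_{\sigma\in R(x)}K_\sigma(u,v).$$
If $\sigma$ lies in the rings of all its vertices, both forms count $K_\sigma$ exactly once.

The *row scheme* is the eigenvalue problem for the symmetric part of $a_{\rm row}$ relative to $b$. It is the scheme of [16, Section 3.1]. Its *adjusted* version resets the diagonal of the symmetrized matrix to make the row sums zero, a device from [10]. The *element scheme* is the eigenvalue problem for $a_{\rm el}$ relative to $b$.

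### 3.2 Laplacians on tensor fields

Let $E\subset M\times\mathbb R^{n'}$ be a bundle of tangent tensors or forms, with orthogonal projector $\Pi$. Its Levi-Civita connection is $\nabla=\Pi D$, where $D$ differentiates ambient components. Consider $L=\nabla^*\nabla+\mathcal R$, with $\mathcal R$ a smooth symmetric endomorphism. This includes the Bochner Laplacian and, by the Weitzenböck formula, the Hodge Laplacian in every degree.

The decomposition $DW=\nabla W+(D\Pi)W$ is orthogonal. Therefore
$$\int_M\langle LW,W\rangle=\int_M|DW|^2+\langle\mathcal VW,W\rangle,\qquad L=\Pi\Delta+\mathcal V.\tag{3.1}$$
Here $\Delta\ge0$ acts on components, and $\mathcal V-\mathcal R$ is a quadratic expression in $\mathrm{II}$.

Let $\mathcal W_N=\bigoplus_{x\in X}E_x$, and let $I_N$ denote restriction to $X$. On $\mathcal W_N$, the row and element schemes apply the scalar forms componentwise and add $b(\mathcal VW,V)$ to the stiffness form.

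### 3.3 The curved scheme

Let $E=TM$ and write $L=\mathcal D^*\mathcal D$. Here $\mathcal D=\nabla$ for the Bochner Laplacian, and $\mathcal D$ consists of the exterior derivative and codifferential for the Hodge Laplacian. In [16], $z_x$ is replaced by a fitted polynomial $\tilde z_x$. Whenever we discuss this scheme, we assume the usual moving least-squares bounds [14],
$$|\partial^j(\tilde z_x-z_x)|\preceq h^{3-j}\quad\text{for }|v|\le h,\ j\le2,\ x\in X.$$

We use the reduced formulation in [16, Appendix A]. In the chart at $x$, the trial field has components $w=\sum_ye_y\pi_xW_y$, and the test field has components $e_xV_x$. The row of $x$ integrates $\langle\mathcal Dw,\mathcal D(e_xV_x)\rangle$ over the ring, using the fitted metric and vertex quadrature. The resulting matrix is symmetrized. The mass matrix is block diagonal, with blocks $(1+\tilde O(h^2))\int e_x\,dv$. We call this the *curved scheme*.

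**Lemma 3.1.** *The row of $x$ in the curved scheme equals*
$$\int\partial w:\partial(e_xV_x)\,dv+\langle\mathcal VW_x,V_x\rangle\int e_x\,dv+\tilde O\Big(h^2|V_x|\int|\partial e_x|\,(|\partial w|+|W_x|)\,dv\Big),$$
*where the integrals are over the projected ring.*

*Proof.* Use orthonormal frames for the values of $\mathcal D$, and absorb the square root of the volume density. Then $\mathcal Dw=\mathcal D_0w+\Gamma(v)w+\tilde O(h^2)(|\partial w|+|w|)$. Here $\mathcal D_0$ is the Euclidean operator, and $\Gamma$ is linear in $v$ and determined by $\mathrm{II}$ at $x$. Since $|\partial e_x|\ge1/h$, the integrand equals
$$\langle\mathcal D_0w+\Gamma(v)W_x,\ \mathcal D_0(e_xV_x)\rangle$$
up to the stated error. This expression is affine on each simplex, so the quadrature is exact.

Integrate by parts, using that $e_x$ vanishes on the boundary of the ring and that $\mathcal D_0^*\mathcal D_0=-\sum\partial_j^2$. We obtain the formula with $\mathcal D_0^*\Gamma$ in place of $\mathcal V$. For a smooth field, $Lw=-\sum\partial_j^2w+(\mathcal D_0^*\Gamma)w$ at $v=0$. Comparison with (3.1) gives $\mathcal D_0^*\Gamma=\mathcal V(x)$. $\square$

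## 4 Convergence of Eigenvalues

In Section 4.1, we turn nodal values into a function in $H^1(M)$ without using any mesh inside the balls $B_i$. In Section 4.2, we derive spectral estimates from this reconstruction. In Section 4.3, we show that row assembly is a small perturbation on surfaces. The main result is stated in Section 4.4.

### 4.1 A conforming reconstruction

Consider forms $a=\sum_\sigma\theta_\sigma K_\sigma$, summed over $(d+1)$-subsets of diameter at most $h$, with $0\le\theta_\sigma\le1$. We call $a$ *admissible* if:

- $\theta_\sigma\ge1/(d+1)$ for every ring simplex;
- when $\sigma$ has a vertex outside $\Omega_1$, $\theta_\sigma$ is one if $\sigma$ is a ring simplex and zero otherwise.

By Lemma 2.2, $a_{\rm el}$ is admissible. Fix an admissible form and put $\|u\|^2=a(u,u)+b(u,u)$. The Hölder and Sobolev inequalities give
$$\|U\|_{L^2(S)}^2\le C\,\mathrm{Vol}(S)^{1/d}\|U\|_{H^1(M)}^2\qquad(S\subset M).\tag{4.1}$$

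**Lemma 4.1.** *There is a linear map $J:\mathbb R^X\to H^1(M)$ such that, for every $u$ and every fixed smooth $f$,*
$$\|Ju\|_{H^1}\le C\|u\|,\tag{4.2}$$
$$h^d\sum_{x\in X\cap\Omega_4}u_x^2\le h^c\|u\|^2,\qquad b(u,u)\le C\|Ju\|_{L^2}^2+o(1)\|u\|^2,\tag{4.3}$$
$$\Big|a(I_Nf,u)-\int\nabla f\cdot\nabla Ju\Big|+\Big|b(I_Nf,u)-\int fJu\Big|\preceq h\|u\|,\tag{4.4}$$
$$\Big|a(I_Nf,I_Nf)-\int|\nabla f|^2\Big|+\Big|\sum_xm_xf(x)-\int f\Big|\preceq h^2.\tag{4.5}$$

*Proof.* On the simplices of Lemma 2.2, set $U=u\circ\Psi^{-1}$. Regardless of their shape,
$$\int_{\Psi(\sigma)}|\nabla U|^2\asymp K_\sigma(u,u),\qquad\int_{\Psi(\sigma)}U^2\asymp|\sigma|\sum_{x\in\sigma}u_x^2.\tag{4.6}$$
Let $U_i$ be the mean of $U$ on $4B_i\setminus2B_i$. Take a cutoff $\chi_i$ equal to one on $2B_i$, supported in $3B_i$, with $|\nabla\chi_i|\le C/h$. Define $Ju=(1-\chi_i)U+\chi_iU_i$ on $4B_i$, and $Ju=U$ elsewhere. The Poincaré inequality on the annulus gives
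$$\|Ju\|_{H^1(4B_i)}\le C\|U\|_{H^1(4B_i\setminus2B_i)},\tag{4.7}$$
and (4.2) follows.

Next, let $x\in4B_i$ and follow the path of Lemma 2.3. Each step satisfies
$$h^d|u_y-u_{y'}|^2\le h^{d+2}K_\sigma(u,u)/|\sigma|\preceq h^\beta K_\sigma(u,u).$$
The last simplex projects into the annulus $6B_i\setminus4B_i$. Let $U_i'$ be the mean of $Ju$ there. By (4.6) and the Poincaré inequality, the endpoint $y$ satisfies $h^d|u_y-U_i'|^2\preceq h^\beta\|Ju\|_{H^1(6B_i)}^2$. Also $h^d|U_i'|^2\le C\|Ju\|^2_{L^2(6B_i)}$. Summing over $x$ and $i$ gives
$$h^d\sum_{x\in X\cap\Omega_4}u_x^2\preceq h^\beta\|u\|^2+\|Ju\|^2_{L^2(\Omega_6)}.$$
With (4.1), this proves the first part of (4.3). The second follows from (4.6) and $m_x\preceq h^d$.

Call a ring simplex *exterior* if $\Psi(\sigma)$ misses $\Omega_3$. The other simplices with $\theta_\sigma>0$ have their vertices in $\Omega_4$, so their total volume is $\tilde O(h^2)$. The same bound holds for the part of $M$ not covered by exterior simplices.

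Let $F$ be the gradient of $f\circ\Psi$ along $\sigma$, and let $G=\nabla I_Nf$. Taylor's formula gives $|G-F|\le C\tau_\sigma$ on every simplex. By Lemma 2.1(b), the non-exterior simplices contribute $\tilde O(h^2)$ to $a(I_Nf,I_Nf)$. By Cauchy–Schwarz, they and the uncovered part of $M$ contribute $\tilde O(h)\|u\|$ to (4.4). On an exterior simplex, Lemma 2.2 gives
$$K_\sigma(I_Nf,u)=\int_{\Psi(\sigma)}\nabla f\cdot\nabla Ju+O(\tau_\sigma|\sigma||\nabla u|).$$
The corresponding mass error is $O(\tau_\sigma|\sigma|\max_\sigma|u|)$. Cauchy–Schwarz and Lemma 2.1(b) now give (4.4).

For (4.5), use the identity $|G|^2=2F\cdot G-|F|^2+|G-F|^2$ on exterior simplices, and (4.7) on the uncovered part. This yields
$$a(I_Nf,I_Nf)=\int|\nabla f|^2+2\int\nabla f\cdot\nabla(JI_Nf-f)+\tilde O(h^2).$$
The function $JI_Nf-f$ is $O(h^2)$ outside $\Omega_4$ and bounded everywhere. Integration by parts shows that the second integral is $\tilde O(h^2)$. Finally, the vertex rule for $\int f$ has error $O(\tau_\sigma^2|\sigma|)$ on each exterior simplex, and the remainder contributes $\tilde O(h^2)$. $\square$

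### 4.2 Variational comparison

We apply $J$ and $\|\cdot\|$ componentwise on $\mathcal W_N$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$.

**Lemma 4.2.** *Let $\hat a=a+b(\mathcal V\cdot,\cdot)+e$, with $e$ symmetric, and let $\hat b$ differ from $b$ by a relative error $\tilde O(h^2)$. Suppose that, for some $\alpha\in\{1,2\}$ and every fixed smooth section $\Phi$,*
$$|e(W,W)|\le o(1)\|W\|^2,\qquad|e(I_N\Phi,W)|\preceq h\|W\|,\qquad|e(I_N\Phi,I_N\Phi)|\preceq h^\alpha.\tag{4.8}$$
*Then the $j$th eigenvalue of $(\hat a,\hat b)$ is $\lambda_j+\tilde O(h^\alpha)$. Each corresponding normalized eigenvector $W$ satisfies $\|W-I_N\Phi\|\preceq h$ for some $\Phi$ with $L\Phi=\lambda_j\Phi$.*

*Proof.* Let $\mathcal S$ be the span of the eigenfields with eigenvalue at most a large constant $\Lambda$. For unit $\Phi,\Phi'\in\mathcal S$, Lemma 4.1 and (3.1) give
$$\hat a(I_N\Phi,I_N\Phi')=\int\langle L\Phi,\Phi'\rangle+\tilde O(h^\alpha),\qquad\hat b(I_N\Phi,I_N\Phi')=\int\langle\Phi,\Phi'\rangle+\tilde O(h^2),$$
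$$\hat a(I_N\Phi,W)=\hat b(I_NL\Phi,W)+\tilde O(h)\|W\|.$$
The first line gives the upper bound on the eigenvalue by the min-max principle.

Let $W'$ be $\hat b$-orthogonal to $I_N\mathcal S$. The second line gives $\hat a(I_N\Phi,W')=\tilde O(h)\|W'\|$. By (4.4), the component of $\Pi JW'$ in $\mathcal S$ is $o(1)\|W'\|$. Hence (4.2) implies
$$\|\Pi JW'\|^2_{L^2}\le(C/\Lambda+o(1))\|W'\|^2,$$
with $C$ independent of $\Lambda$. On exterior simplices, $|(1-\Pi)JW'|\le Ch\max_\sigma|W'|$. Using (4.1) on $\Omega_4$, we get $\|(1-\Pi)JW'\|_{L^2}=o(1)\|W'\|$. By (4.3), $b(W',W')\le(C/\Lambda+o(1))\|W'\|^2$. We may therefore fix $\Lambda$ so that
$$\hat a(W',W')-(\lambda_j+1)\hat b(W',W')\ge\tfrac12\|W'\|^2.\tag{4.9}$$

Write $W=I_N\Phi+W'$ with $\Phi\in\mathcal S$. If $\Phi$ is orthogonal to the first $j-1$ eigenfields, then
$$(\hat a-\lambda_j\hat b)(W,W)\ge-\tilde O(h^\alpha)\|\Phi\|_{L^2}^2-\tilde O(h)\|\Phi\|_{L^2}\|W'\|+\tfrac12\|W'\|^2\ge-\tilde O(h^\alpha)\hat b(W,W).$$
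This holds on a subspace of codimension $j-1$ and gives the lower bound.

If $W$ is a normalized $j$th eigenvector, testing its equation with $W'$ and using (4.9) gives $\|W'\|\preceq h$. Testing with restricted eigenfields shows that the components of $\Phi$ outside the $\lambda_j$-eigenspace are $\tilde O(h)$. $\square$

### 4.3 Row assembly on surfaces

**Lemma 4.3.** *Let $d=2$. For a suitable admissible form $a$, the row scheme and its adjusted version satisfy the hypotheses of Lemma 4.2 with $\alpha=2$. The curved scheme satisfies them with $\alpha=1$.*

*Proof.* Work at scale $h$. By Lemma 2.1(e), ring triangles have altitudes $\succeq h$. Thus $\tau_\sigma\preceq1$, and their orientations do not depend on the chart.

Suppose $\sigma$ belongs to the ring of one of its vertices but not to that of another. Then a lifted determinant changes sign between the two charts, so $\sigma$ lies in a degenerate quadruple $Z$. By Lemma 2.1(e), the points of $Z$ are $\succeq1$ apart. In each nearby chart, its four circumcircles agree up to $\tilde O(h^2)$, and all other points lie at least $ch^{3/2}$ outside them. Each such chart therefore triangulates the convex quadrilateral $Z$ by one of its diagonals. Moreover, no triangle of $Z$ lies in another degenerate quadruple.

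Let $K^+$ and $K^-$ be the stiffness matrices of the two triangulations of $Z$. For a planar cyclic quadrilateral, they are equal by the cotangent formula: the weight of each diagonal vanishes, and inscribed angles over the same side agree. In our case, it follows that $K^+-K^-=\tilde O(h^2)$.

Give weight $1/2$ to the four triangles of every such $Z$, and weight one to all other ring triangles. This defines an admissible form $a$. On each of these $\tilde O(1)$ quadrilaterals, the rows of $a_{\rm row}-a$ are rows of $\pm\frac12(K^+-K^-)$. Hence, with or without the adjustment,
$$|e(W,V)|\preceq h^2\sum_Z\max_Z|W|\max_Z|V|.$$
By (4.3), this implies (4.8) with $\alpha=2$.

We turn to the curved scheme. Linear interpolation of a $C^2$ function on a triangle has gradient error at most $C$ times the circumradius. To see this, take difference quotients along the two sides at the largest angle and use the law of sines. Applied to $z_x$, this shows that $\pi_x$ is an isometry on each $\sigma\in R(x)$ up to $O(h^2)$. The mass form therefore has the required accuracy. By Lemma 3.1, the stiffness form before symmetrization differs from that of the row scheme by a form $e'$ with
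$$|e'(W,V)|\preceq\sum_x\sum_{\sigma\in R(x)}|\sigma|\tau_\sigma|V_x|\,(|\nabla W|+|W_x|).$$

Lemma 2.1(b) gives the last two bounds in (4.8), with $\alpha=1$. For the first, it suffices to prove
$$\sum_x\sum_{\sigma\in R(x)}|\sigma|\tau_\sigma^2|W_x|^2\preceq h^c\|W\|^2.$$
The terms with $\tau_\sigma^2\le h$ sum to at most $Ch\,b(W,W)$. Those with $x\in\Omega_4$ are covered by (4.3). The remaining simplices are exterior and have total volume $\tilde O(h)$ by Lemma 2.1(b), so (4.6) and (4.1) apply. $\square$

### 4.4 Main result

Applying Lemma 4.2 with $a=a_{\rm el}$ and $e=0$, and then with the forms of Lemma 4.3, gives the following theorem.

**Theorem 4.1.** *Fix $j$. Let $\lambda_{j,N}$ be the $j$th smallest discrete eigenvalue and $W$ a corresponding normalized eigenvector. With high probability:*

*(i) In every dimension $d\ge2$, the element scheme satisfies $|\lambda_{j,N}-\lambda_j|\preceq N^{-2/d}$.*

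*(ii) If $d=2$, the row scheme and its adjusted version satisfy $|\lambda_{j,N}-\lambda_j|\preceq N^{-1}$.*

*(iii) If $d=2$, the curved scheme satisfies $|\lambda_{j,N}-\lambda_j|\preceq N^{-1/2}$, for both the Bochner and Hodge Laplacians.*

*In each case, there is an eigenfield $\Phi$ for $\lambda_j$ with $\|W-I_N\Phi\|\preceq N^{-1/d}$.*

**Remark 1.** Part (i) remains true if the tangent spaces and $\mathcal V$ are known only up to $\tilde O(h^2)$, the usual accuracy of a local cubic fit. Such errors preserve (2.1) at scale $h$. They also preserve the inequality $y'\cdot e>y\cdot e$ in Lemma 2.3, because Lemma 2.1(c) gives $|v_j|\succeq h$. Projecting $I_N\Phi$ onto the estimated fibers changes it by $\tilde O(h^2)$ pointwise, hence by $\tilde O(h)$ in $\|\cdot\|$ by Lemma 2.1(b). By (4.4), its energy changes by $\tilde O(h^2)$, and the proof of Lemma 4.2 applies.

## 5 Spurious Eigenvalues

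The proof of Lemma 4.3 rests on the identity $K^+=K^-$ for cyclic quadrilaterals, which fails in higher dimensions. Throughout this section, $d\ge3$. In Sections 5.1 and 5.2, we construct configurations on which the row scheme has negative energy. In Section 5.3, we show that deforming a small copy of such a configuration moves an eigenvalue through a prescribed interval. Section 5.4 contains the main result.

### 5.1 Flips in different charts

Let $Z=\{v_1,\dots,v_{d+2}\}$ affinely span $\mathbb R^d$. Let $\mu$ be its affine dependence, so that $\sum\mu_j=0$ and $\sum\mu_jv_j=0$. Normalize it so that $|\mu_j|$ is the volume of the simplex $Z\setminus v_j$. If no $\mu_j$ vanishes, the convex hull has the two triangulations
$$\mathcal T_\pm=\{Z\setminus v_j:\pm\mu_j>0\},$$
with Dirichlet energies $K^\pm$. Let $g(u)$ be the gradient of the least-squares affine fit to $u\in\mathbb R^Z$.

**Lemma 5.1** (compare [1, 17])**.** *We have $K^+(u)-K^-(u)=\kappa(\mu\cdot u)^2$, where $\kappa=\sum_j|g(\mathbf 1_{v_j})|^2/\mu_j$.*

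*Proof.* The function $u-(\mu\cdot u)\mathbf 1_{v_j}/\mu_j$ is affine and agrees with $u$ on $Z\setminus v_j$. Thus
$$K^+(u)-K^-(u)=\sum_j\mu_j\big|g(u)-(\mu\cdot u)g(\mathbf 1_{v_j})/\mu_j\big|^2.$$
Expand the square, and use $\sum\mu_j=0$ and $g(\mathbf 1)=0$. $\square$

Now suppose $Z$ lies on a sphere with center $q$, and identify $\mathbb R^d$ with $T_oM$. Put $\xi_i=v_i-q$ and
$$\Theta_a=\sum_i\mu_i\big|\mathrm{II}(\xi_i,\tfrac12\xi_i-\xi_a)\big|^2.$$
Since $\mu$ annihilates affine functions,
$$\sum_a\mu_a\Theta_a=\sum_{a,i}\mu_a\mu_i|\mathrm{II}(\xi_a,\xi_i)|^2.\tag{5.1}$$

**Lemma 5.2.** *Suppose no $\mu_j$ vanishes. Move $v_1$ to $q+(1+\ell^2\eta)\xi_1$, and let $x_i=\gamma_o(\ell v_i)$. In the chart at $x_a$, the Delaunay triangulation of these points is $\mathcal T_+$ or $\mathcal T_-$ according to the sign of a quantity*
$$\vartheta-\Theta_a+O(\ell),\qquad\vartheta=2\mu_1|\xi_1|^2\eta+\Theta_*.$$
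*Here $\Theta_*$ is a smooth function of $(o,Z)$, independent of $a$. The error is locally uniform in $(o,Z,\eta)$.*

*Proof.* Let $\mu^a=\mu+O(\ell^2)$ be the affine dependence in the chart at $x_a$. The triangulation is decided by the sign of $\sum_i\mu_i^a|\pi_{x_a}(x_i-\bar q)|^2$, which does not depend on $\bar q$. Take $\bar q=\gamma_o(\ell q)$. The squared distances then agree up to $O(\ell^4)$, so replacing $\mu^a$ by $\mu$ costs $O(\ell^6)$.

The component of $x_i-\bar q$ normal to $T_{x_a}M$ is $\ell^2\mathrm{II}(\xi_i,\frac12\xi_i-\xi_a)+O(\ell^3)$. The sum is therefore
$$\sum_i\mu_i|x_i-\bar q|^2-\ell^4\Theta_a+O(\ell^5).$$
Its first term is $\ell^4\vartheta+O(\ell^5)$, with $\Theta_*=\sum_i\mu_i|\mathrm{II}(\xi_i,\frac12\xi_i+q)|^2$. $\square$

### 5.2 A family of defects

We construct the configurations in four steps.

*Step 1: the charts disagree.* Since $M$ is closed, there is a point $o_0$ where $\mathrm{II}\ne0$. The average over orthonormal frames of
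$$\Xi=|\mathrm{II}(\mathbf e_1,\mathbf e_1)|^2+|\mathrm{II}(\mathbf e_2,\mathbf e_2)|^2-2|\mathrm{II}(\mathbf e_1,\mathbf e_2)|^2$$
is
$$\frac{2\big(d\,|\mathrm{tr}\,\mathrm{II}|^2+(d-2)|\mathrm{II}|^2\big)}{(d-1)d(d+2)}>0.$$
Fix a frame with $\Xi>0$ and extend it smoothly near $o_0$.

Choose $w^0\in\mathrm{span}(\mathbf e_3,\dots,\mathbf e_d)$ with $w^0_3,\dots,w^0_d$ nonzero. If $d\ge4$, require also that $\sum_{j\ge3}1/w_j^0=0$. For small $\delta\ge0$ and $|t|\le t_1$, put $w=w^0+t\mathbf e_3$ and
$$Z=\{v_1,\,-\mathbf e_1,\,\mathbf e_2,\,-\mathbf e_2,\,\mathbf e_3,\dots,\mathbf e_d\},\qquad v_1=\sqrt{1-\delta^2|w|^2}\,\mathbf e_1+\delta w .$$
These points lie on the unit sphere. At $\delta=0$, the first four form a square, $\mu=\mu_1(1,1,-1,-1,0,\dots,0)$, and (5.1) equals $4\mu_1^2\Xi\ne0$. Since
$$\sum_a\mu_a\Theta_a=-\int_{\mathbb R}\sum_{a:\,\Theta_a<\vartheta}\mu_a\,d\vartheta,$$
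there is a value $\vartheta_0$, different from every $\Theta_a$, such that
$$Z_+=\{a:\Theta_a<\vartheta_0\}\quad\text{satisfies}\quad\bar\mu:=\sum_{a\in Z_+}\mu_a\ne0 .$$
For small $\delta$ and for $o$ near $o_0$, the set $Z_+$ is unchanged and $\bar\mu$ stays away from zero.

*Step 2: the surrounding mesh is fixed.* Choose a generic finite set $Y\subset\{2\le|v|\le100\}$ such that every point with $|v|\le100$ is at distance less than $3$ from $Y$. Call the points of $Z\cup Y$ with $|v|\le50$ *inner*. Delaunay simplices at inner points have circumradius at most $3$, so points outside the ball of radius $100$ do not affect them.

Consider an affine or lifted determinant of $Z\cup Y$, other than the lifted determinant of $Z$. If it omits a vertex of the square, it is nonzero at $\delta=0$ by genericity. Otherwise, it vanishes at $\delta=0$ and omits some $\mathbf e_j$ with $j\ge3$. Its $\delta$-derivative replaces the column of $v_1$ by $(0,w)$ or $(0,w,0)$. Since $w_j^0\ne0$, this column and the other columns from $Z$ are linearly independent. For generic $Y$, the derivative at $t=0$ is therefore nonzero.

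Fix $t_1>0$ small. For small $\delta>0$, all these determinants have constant sign and modulus at least $c\delta$. The Delaunay subdivision thus has a fixed combinatorial type, and $Z$ is its only cell that is not a simplex. Extend $\mathcal T_\pm$ and $K^\pm$ to this subdivision.

*Step 3: the energy is negative.* Suppose the points of $Z_+$ take their rings from $\mathcal T_+$, and all other points from $\mathcal T_-$. By Lemma 5.1, row assembly gives the quadratic form $K^-+P$, where
$$P(u)=\kappa(\mu\cdot u)\sum_{a\in Z_+}\mu_au_a.$$
For the adjusted version, $P$ has the additional term $-\frac12\kappa\bar\mu\sum_a\mu_au_a^2$.

For $j\ge3$, the coefficient of $\mathbf e_j$ in $\mu$ is $-\mu_1\delta w_j$, and $g(\mathbf 1_{\mathbf e_j})\to\mathbf e_j$ as $\delta\to0$. Hence
$$\delta\kappa\longrightarrow-\frac1{\mu_1}\sum_{j\ge3}\frac1{w_j}.$$
Thus $|\kappa|\asymp1/\delta$ at $t=t_1$. If $d\ge4$, then $\kappa$ has opposite signs at $t=\pm t_1$.

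Take $t=t_1$, and let $\phi$ be the indicator of $\{|v|\le20\}$ on $Z\cup Y$. Without the adjustment, set $\psi=\phi+s\mathbf 1_{v_1}$. By Step 2, $K^-(\mathbf 1_{v_1})\le C/\delta$. Therefore
$$(K^-+P)(\psi)\le C+Cs^2/\delta+\kappa\mu_1\bar\mu s .$$
Choose a small constant $s$ of the appropriate sign. The right side is then negative for small $\delta$.

With the adjustment, set $\psi(v)=(\mathbf e_i\cdot v)\phi(v)$ for $i=1$ or $2$. Then $K^-(\psi)\le C$ and $\mu\cdot\psi=0$. The sum $\sum\mu_a\psi_a^2$ tends to $2\mu_1$ or $-2\mu_1$, respectively. One of the two choices gives negative energy for small $\delta$. We now fix such a $\delta$.

*Step 4: placement on $M$.* Translate the configuration so that one point of $Y$ is the origin. Allow small perturbations of all other points except $v_1$. Place $v_1$ on the sphere through $Z\setminus v_1$, using $t$ as one of its angular coordinates and allowing small perturbations of the others. Then move $v_1$ radially as in Lemma 5.2, with $\vartheta$ near $\vartheta_0$.

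Collect all parameters other than $t$ in a variable $\zeta$, ranging over a small fixed box. Apply $v\mapsto\gamma_o(\ell v)$, with $o$ in a small neighborhood $\mathcal O$ of $o_0$. The result, $G_{o,\ell}(t,\zeta)$, consists of $o$ and a fixed number $k$ of further points. We call it a *defect*.

**Lemma 5.3.** *Let $\ell$ be small, and suppose the sample points in $B(o,300\ell)$ form a defect $G_{o,\ell}(t,\zeta)$.*

*(a) The map from $(t,\zeta)$ to the $k$ further points is injective, with Jacobian at least $c\ell^{dk+2}$. Only $v_1$ moves with $t$.*

*(b) The rings of the inner points are those assumed in Step 3.*

*(c) At $t=t_1$, we have $(K^-+P)(\psi)\le-c$. If $d\ge4$, then for each $\zeta$ there is a value $t_0$ at which $P=0$.*

*Proof.* In the rescaled chart, the radial coordinate of $v_1$ has derivative of order $\ell^2$ with respect to $\vartheta$. The other parameters are ordinary coordinates, which gives (a). Part (b) follows from Step 2, (2.1) and Lemma 5.2. The strict inequalities in Step 3 persist on a small box, and the intermediate value theorem gives a zero of $\kappa$. This proves (c). $\square$

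### 5.3 Inserting a defect

In this subsection, $d\ge5$, and we consider the row scheme for $L=\Delta$, adjusted or not. Fix a bounded interval $I$ of positive length. Denote the discrete eigenvalues by $\lambda_{i,N}$, and let
$$Q_\lambda(u)=\varepsilon^{2-d}\big(a_{\rm row}(u,u)-\lambda b(u,u)\big),$$
including the adjustment if it is used. The negative index of $Q_\lambda$ is the number of eigenvalues below $\lambda$.

Fix a generic simplex $S\subset\mathbb R^d$ with the origin in its interior, and a large constant $\rho$. Call $x\in X\cap\mathcal O$ a *site* if $B(x,\rho\varepsilon)$ contains exactly $d+1$ other sample points, and these lie within a small fixed distance of the respective vertices of $S$ in the chart at $x$ at scale $\varepsilon$. Let $|u|_x^2$ be the sum of squares of $u$ over these $d+2$ points.

**Lemma 5.4.** *There is a constant $C_1$ such that, with high probability, one can assign sets $I_x\subset I$ to the sites with the following properties. Their total measure is at least $cN$. For $\lambda\in I_x$, the forms $Q_\lambda(u)\pm(\log N)^{-C_1}|u|_x^2$ have the same negative index.*

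*Proof.* There are $cN$ disjoint balls, each of which independently contains a site with probability at least $c$. So there are at least $cN$ sites with high probability.

The vectors that vanish on $\Omega_5$ form a subspace of codimension $\tilde O(N\varepsilon^2)$. On this subspace, the row and element forms agree, and (4.6) compares them with the continuous forms. The min-max principle and Weyl's law on $M$ give
$$\#\{i:\lambda_{i,N}\le\Lambda\}\le\min\{2N,\ \tilde O(N\varepsilon^2)+C\Lambda^{d/2}\}\qquad(\Lambda\ge1).$$
Summing over dyadic $\Lambda$, we obtain $\sum_i(1+|\lambda_{i,N}|)^{-1}\preceq N\varepsilon^2$.

Let $\mathsf G_x(\lambda)$ be the block of $Q_\lambda^{-1}$ on the $d+2$ points of a site. These sets of points are disjoint, and their masses are at least $c\varepsilon^d$. Expanding in eigenvectors gives
$$\sum_x\|\mathsf G_x(\lambda)\|\le C\varepsilon^{-2}\sum_i|\lambda_{i,N}-\lambda|^{-1}.$$
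Remove from $I$ the $N^{-2}$-neighborhood of the spectrum, which has measure $O(1/N)$. The integral of the right side over the remainder is $\tilde O(N)$.

By Markov's inequality, $\|\mathsf G_x(\lambda)\|<(\log N)^{C_1}$ on a set of pairs $(x,\lambda)$ of measure at least $cN$. For these pairs, $Q_\lambda+s|\cdot|_x^2$ is nondegenerate whenever $|s|\le(\log N)^{-C_1}$. Its index is therefore constant. $\square$

A defect much smaller than the sample spacing is only weakly coupled to its surroundings. We use this to control the index of the whole matrix.

**Lemma 5.5.** *Let $r=(\log N)^{-2C_1-1}$ and $\ell=r\varepsilon$. For every site $x$, every $\lambda\in I_x$ and every $\zeta$, there is a value of $t$ for which $\lambda$ is an eigenvalue of the row scheme on $X\cup G_{x,\ell}(t,\zeta)$.*

*Proof.* Work in the chart at $x$ at scale $\varepsilon$, and write $S$ for the simplex surrounding $x$. The defect is a cluster of diameter $O(r)$ at the origin.

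We first describe the new mesh. Every point near the origin has a uniformly bounded Voronoi cell relative to the vertices of $S$. For large $\rho$, the simplices incident to the cluster therefore tile $S$. The simplices outside $S$ are unchanged in every chart. Indeed, if one of their circumballs contained a cluster point, shrinking it would give a ball through that point and a distant vertex, containing no vertex of $S$. This contradicts the bound on the Voronoi cell.

A simplex in $S$ that uses a vertex of $S$ has circumradius at least $c$. By the density of $Y$, its circumball avoids the inner part of the cluster. Consider a determinant formed from $j$ points of $Y$, where $1\le j\le d+1$, and from vertices of $S$. It equals $r^{j-1}(c'+O(r))$, with $c'\ne0$ because $S$ is generic. This holds uniformly after shrinking the parameter box and the tolerance in the definition of a site.

Apart from the flip in $Z$, the triangulation of $S$ thus has margins at least $r^C$ and is the same in all relevant charts. Each facet $F$ of $S$ is joined to a cluster point $y_F$. The remaining simplices have total volume $O(r)$.

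Let $\mathcal E$ be the Dirichlet energy of the original subdivision of $S$, and $\mathcal E'$ that of the new subdivision using $\mathcal T_-$. Let $Q'_\lambda$ be the new global form. If $\bar u\in\mathbb R^X$ agrees with $u$ off the cluster, then
$$Q_\lambda'(u)=Q_\lambda(\bar u)+\mathcal E'(u)-\mathcal E(\bar u)+r^{d-2}P(u)+O(\varepsilon)\Big(\sum_{y\in S}u_y^2+|\bar u|_x^2\Big).\tag{5.2}$$
The sum runs over all nodes in $S$. The last term covers the changes in mass and the difference between flat and projected simplices, which are $O(\varepsilon^2r^{-C})$. Let $\nu$ be the common index in Lemma 5.4.

*At $t=t_0$, the index is at most $\nu$.* Two of the large simplices $F\cup y_F$ and $F'\cup y_{F'}$ face each other across a gap of width $O(r)$, over an area at least $c$. Integrating $\nabla u$ across the gap gives
$$|u(y_F)-u(y_{F'})|^2\le Cr\,\mathcal E'(u).$$
Define $\bar u_x=u(y_F)$ for one fixed $F$. Comparing gradients on the large simplices gives $\mathcal E(\bar u)\le(1+C\sqrt r)\mathcal E'(u)$. Following edges gives $\sum_{y\in S}u_y^2\le r^{-C}(\mathcal E'(u)+|\bar u|_x^2)$. Since $P=0$, (5.2) yields
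$$Q'_\lambda(u)\ge Q_\lambda(\bar u)-C\sqrt r\,|\bar u|_x^2 .$$
The map $u\mapsto\bar u$ is linear, so the index of $Q'_\lambda$ is at most $\nu$.

*At $t=t_1$, the index is at least $\nu+1$.* Given $\bar u$, let $\bar u^\sharp$ be its extension that is constant on the cluster. By the determinant estimate above, its gradient is $O(|\bar u|_x)$ on every simplex in $S$. Hence $\mathcal E'(\bar u^\sharp)\le\mathcal E(\bar u)+Cr|\bar u|_x^2$.

The function $\bar u^\sharp$ is constant on the simplices that support $\psi$, and $P(\bar u^\sharp)=0$. The only cross term with $s\psi$ comes from $P$ and is $O(r^{d-2}|s||\bar u_x|)$. By Lemma 5.3(c) and Young's inequality,
$$Q'_\lambda(\bar u^\sharp+s\psi)\le Q_\lambda(\bar u)+Cr|\bar u|_x^2-cr^{d-2}s^2 .$$
The right side has index $\nu+1$ as a form in $(\bar u,s)$.

The rings do not change with $t$, so the matrices are continuous in $t$. The $(\nu+1)$st eigenvalue therefore passes through $\lambda$. $\square$

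### 5.4 Main result

**Theorem 5.1.** *Let $M\subset\mathbb R^n$ be any smooth closed connected submanifold of dimension $d$.*

*(i) If $d\ge3$, then with high probability the row scheme, its adjusted version and the curved scheme each have at least $cN^{1-2/d}$ eigenvalues below $-cN^{2/d}$. In particular, $\lambda_{j,N}\to-\infty$ in probability for every fixed $j$.*

*(ii) If $d\ge5$ and $I\subset\mathbb R$ is any interval of positive length, then with high probability the row scheme for the Laplace–Beltrami operator, adjusted or not, has at least $N^{1-4/d}(\log N)^{-C}$ eigenvalues in $I$.*

*Proof.* (i) Choose $cN$ disjoint balls of radius $1000\varepsilon$ in $\mathcal O$. By Lemma 5.3(a), each ball has probability at least $c\varepsilon^2$ of containing exactly the points of a defect with $\ell=\varepsilon$, with base point near its center and $t$ near $t_1$. These events are independent. Since $N\varepsilon^2\to\infty$, at least $cN\varepsilon^2$ of them occur with high probability.

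On each such defect, take $W_y=\psi(y)\Pi(y)V$, where $V\in E_o$ is a unit vector. The simplices involved have bounded shape. The stiffness form therefore equals $\varepsilon^{d-2}\big((K^-+P)(\psi)+o(1)\big)$; for the curved scheme, this follows from Lemma 3.1. The mass is $O(\varepsilon^d)$. Fields on different defects are orthogonal for both forms, so the min-max principle proves (i).

(ii) We may assume that $I$ is bounded. Let $\mathcal N(X)$ count the eigenvalues in $I$, and let $\mathcal G$ be the event of Lemmas 2.1 and 5.4. Take $\ell=r\varepsilon$ as in Lemma 5.5. For a defect $G$ in a sample $X'$, put
$$\mathsf m(G,X')=\sum_{i:\,\lambda_{i,N}\in I}\ \sum_{y\in G}m_yu_i(y)^2,$$
where the $u_i$ are $b$-orthonormal eigenvectors for $X'$.

Let $X\in\mathcal G$, let $x$ be a site, and let $G=G_{x,\ell}(t,\zeta)$. As $t$ varies, only matrix entries between inner points change. Their derivatives are $O(\ell^{d-2})$ for the stiffness matrix and $O(\ell^d)$ for the mass matrix. The inner points have mass at least $c\ell^d$. First-order perturbation theory therefore gives, for almost every $t$,
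$$\sum_{i:\,\lambda_{i,N}\in I}|\partial_t\lambda_{i,N}|\le C\ell^{-2}\,\mathsf m(G,X\cup G).$$
The eigenvalues are Lipschitz in $t$, and by Lemma 5.5 they sweep out $I_x$. Hence
$$\int_{-t_1}^{t_1}\mathsf m(G,X\cup G)\,dt\ge c\ell^2|I_x|.\tag{5.3}$$
The forms for $X$ and $X\cup G$ agree on subspaces of bounded codimension. Thus $\mathcal N(X\cup G)\le\mathcal N(X)+C_0$.

Fix $n_0\ge1$ and define
$$F(X')=\mathbf 1\{\mathcal N(X')\le n_0+C_0\}\sum_G\mathsf m(G,X').$$
The sum is over labeled defects $G\subset X'$ at scale $\ell$ such that deleting their $k$ further points leaves a sample in $\mathcal G$ in which the base point is a site. Such defects are isolated clusters, so each point belongs to a bounded number of them. Since the eigenvectors are normalized, $F\le Cn_0$.

On the other hand, apply the Mecke formula to the $k$ further points. By Lemma 5.3(a), (5.3) and Lemma 5.4,
$$\mathbb EF\ge\mathbb P(\mathcal G,\ \mathcal N\le n_0)\cdot cN^k\ell^{dk+2}\cdot\ell^2N=c\,r^{dk+4}N^{1-4/d}\,\mathbb P(\mathcal G,\ \mathcal N\le n_0).$$
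Thus $\mathbb P(\mathcal G,\ \mathcal N\le n_0)\preceq n_0N^{4/d-1}$. Taking $n_0=N^{1-4/d}(\log N)^{-C}$ with $C$ large completes the proof. $\square$

**Remark 2.** For the row scheme, the count in (i) is sharp up to logarithms. Indeed, $a_{\rm row}$ is nonnegative on the vectors that vanish on $\Omega_5$, a subspace of codimension $\tilde O(N^{1-2/d})$. Also, the points of each defect used in (i) are at least $c\varepsilon$ apart. Such defects can be placed in a quasi-uniform point set, so quasi-uniformity does not prevent the failure.

## 6 Summary

We analyzed local mesh methods on random point clouds without assuming that the local meshes agree. Symmetrized row assembly converges on surfaces, because flipping the diagonal of a cyclic quadrilateral leaves the stiffness matrix unchanged. In every higher dimension, the curvature of the embedding makes neighboring charts choose different flips, and the symmetrized matrix becomes indefinite. Curving the elements does not remove this effect. Assembling whole element matrices gives second-order spectral accuracy in all dimensions, at essentially the same cost.

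Several questions remain. For $d=3$ and $d=4$, we have not determined how the row scheme behaves in a bounded spectral window. Our results are asymptotic, and the constants in Section 5 are not explicit, so the sample size at which spurious eigenvalues first appear calls for a numerical study. Manifolds with boundary and noisy samples are also outside the present analysis.

## Appendix A. Proof of Lemma 2.1

Part (a) follows from Poisson tail bounds and a union bound, since a ball of radius comparable to $h$ contains on average at least $c(\log N)^2$ points.

For the other parts, cover $M$ by $O(h^{-d})$ charts at scale $h$, each of bounded radius, so that every set of diameter at most $8h$ lies in one of them. By (2.1), a change of chart affects the definition of degeneracy only through $A$. By the Mecke formula, a local property that has probability at most $t$ for independent uniform points in a chart is shared by $\tilde O(Nt)$ tuples in expectation.

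We repeatedly use the following fact, which follows by induction on the number of factors. If each of boundedly many positive variables is at most $t$ with conditional probability $O(t)$, then their product is at most $t$ with probability $O(t\log^C(1/t))$.

**Part (b).** Projection does not increase altitudes. The smallest altitude is therefore at most $th$ with probability $O(t)$. With high probability, no tuple has smallest altitude below $N^{-2}h$. If the smallest altitude equals $th$, then $|\sigma|\tau_\sigma^2\le Ch^{d+2}/t$. The sum over tuples with $t\ge N^{-2}$ thus has expectation $\tilde O(Nh^{d+2})=\tilde O(h^2)$. Markov's inequality, with one more logarithm, gives (b).

**Part (c).** Use the chart at $x$, and put $v_i=\pi_x(y_i-x)/h$. The quantity in question is at least
$$c\,\big|\det(v_i/|v_i|)\big|\prod_i|v_i|^d.$$
Writing the determinant as a product of successive distances, we see that this is a product of the kind above. It is below $N^{-1}(\log N)^{-C}$ for $o(1)$ tuples in expectation, if $C$ is large.

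**Part (d).** After a fixed linear change of coordinates, $\hat v$ is a multiple of $(1,y)$, where $y\in\mathbb S^d$ is the stereographic image of $v$. The multiple is bounded above and below, and $y$ has bounded density. The lifted determinant is therefore comparable to the product of the distances from each $y_i$ to the affine hull of its predecessors. A slab of width $t$ has measure $O(t)$ on $\mathbb S^d$. Hence a $(d+2)$-tuple is degenerate with probability $\tilde O(h^2)$.

If $d+1$ lifted vectors have smallest singular value at most $t$, then some $y_i$ lies within $Ct$ of the affine hull of the others. For $d\ge3$, this has probability $O(t^2)$, because two-dimensional projections of the uniform measure on $\mathbb S^d$ have bounded density. For $d=2$, an altitude of a triangle inscribed in $\mathbb S^2$ is at least half the product of the two adjacent sides. The probability is then $O(t^2\log(1/t))$. Taking $t=Ah$, we conclude that there are $\tilde O(Nh^2)$ degenerate sets with high probability.

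The expected number of families of $d$ disjoint degenerate sets within mutual distance $h\log N$ is $\tilde O(Nh^{2d})=o(1)$. Suppose there is no such family. Choose a maximal family of disjoint degenerate sets, and center a ball of radius $10h$ at a point of each. These balls cover all points that are not regular.

Whenever the tenfold dilates of two balls meet, replace both by the larger one dilated by $21$. No resulting ball can absorb $d$ of the original balls. At the first such merger, its radius would still be $O(h)$, giving a family that we have excluded. The process therefore ends with radii at most $Ch$.

**Part (e).** Here $Nh^2=\tilde O(1)$. The first assertion follows from the bound $O(t^2\log(1/t))$ with $t=h(\log N)^{-C}$.

For the second, order a quadruple so that a given pair comes first. The rescaled distance of this pair is at most $t$ with probability $O(t^2)$. Conditioning on that distance shows that it is at most $t$, and the quadruple is degenerate, with probability $\tilde O(h^2t)$. For $t=(\log N)^{-C}$ with $C$ large, this occurs for $o(1)$ quadruples in expectation.

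In each remaining degenerate quadruple, every triple spans a triangle of area $\succeq1$ on $\mathbb S^2$. A further point then gives a lifted determinant below $2h^{3/2}$ with conditional probability $\tilde O(h^{3/2})$. The expected number of these configurations is $\tilde O(h^{3/2})=o(1)$. $\square$
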